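# The Worst-Case Number of Points in Feature Selection for Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The blinding procedure replaces a random curve by its conditional expectation given a few features. We determine how many noise-free pointwise evaluations it needs to bring the population error below a tolerance $\epsilon$, in the worst case over all processes with a continuous covariance and prescribed eigenvalues $\lambda_j$. The eigenvalues are only assumed to be positive and summable. For one regression coefficient the answer is, within two points, the number of degrees of freedom of an associated ridge regression. For all coefficients of norm at most one simultaneously, it is $(1+o(1))D$, where

$$D=\min_\theta\sum_j\frac{\lambda_j}{(1-\theta)\lambda_j+\theta\epsilon}$$

and $\theta>0$ keeps the denominators positive. This holds uniformly in the eigenvalues as $D\to\infty$, and a forward search always uses fewer than $D$ points. The result also gives the exact asymptotic worst-case complexity of $L^2$ recovery from function values in reproducing kernel Hilbert spaces with a prescribed spectrum. We obtain corresponding results for principal components and, for Gaussian curves, for linear classification.

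***Keywords:*** *Variable Selection, Blinding, Regression, Principal Components, Sampling Numbers.*

***MSC[2020]*** *62R10, 62H25, 41A46.*

## 1 Introduction

A statistical analysis of curves is easier to interpret, and cheaper to repeat, when it can be reproduced from the values of the curves at a few instants. Ferraty, Hall and Vieu [13] search for the instants that best predict a response, and Ji and Müller [16] do so for longitudinal designs. Fraiman, Gimenez and Svarc [14] propose a procedure that covers classification, principal components and regression at once. They *blind* the curve, that is, they replace it by its conditional expectation given the selected features. Features are added until the output of the analysis is reproduced within a tolerance. They prove consistency for a fixed number of features, and they close by asking for a theory of how many points should be chosen.

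For particular covariances this question goes back to Sacks and Ylvisaker, see Ritter [22]. In practice the form of the covariance is seldom known, whereas its eigenvalues come with every principal component analysis. They tell us how many unrestricted linear features are needed. We ask what they tell us about the number of points.

Several partial answers are available. For one linear functional, Bach [2] relates the number of points to the degrees of freedom $N(\kappa)=\sum_j\lambda_j/(\lambda_j+\kappa)$, up to logarithmic factors. Belhadji, Bardenet and Chainais [4] compute the mean error of points drawn by volume sampling. For the reconstruction of the whole curve, volume sampling bounds are due to Deshpande et al. [11], Guruswami and Sinop [15] and Dereziński et al. [10], in the language of matrices. They are known to be sharp for certain spectra. How sharp they are for a given spectrum is Problem 4.7 in [1].

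The most demanding task is to choose one set of points that serves all linear functionals. It is equivalent to the recovery of functions in a reproducing kernel Hilbert space. Following Krieg and Ullrich [17], Dolbeault, Krieg and Ullrich [12] proved that $cm$ points achieve the squared error $m^{-1}\sum_{j>m}\lambda_j$, for a universal constant $c$. Krieg and Vybíral [19] showed that, for every sequence of eigenvalues, this is optimal up to constant factors in the error and in the number of points. The survey [18] describes the present state of this theory.

We find the worst-case number of points itself, for every positive summable sequence of eigenvalues. For one coefficient it lies between $N(\kappa)-1$ and $N(\kappa)+2$, for an explicit $\kappa$ (Theorem 1). For all coefficients it is asymptotic to the quantity $D$ of the abstract (Theorem 2, our main result). In particular, the best constant in [12] is $c=4$. If the eigenvalues decay like those of Brownian motion, the least favorable processes require asymptotically $\pi$ points for each principal component that they replace. Theorem 2 also implies that volume sampling is sharp for every spectrum, up to factors tending to one in the error and in the number of points (Theorem 4).

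Our upper bounds rest on known ideas. One uses the identity of [4]. The other is a short infinite-dimensional form of the barrier method of Batson, Spielman and Srivastava [3], and is closely related to the matrix results of Ravichandran [21] and Cai, Xu and Xu [6]. The main contribution is the matching lower bounds. We cut an arbitrary spectrum into balanced pieces with two levels, and make each piece hard by means of a random frame. The unbalanced remainder is made hard by a diagonal matrix plus a matrix of rank one, of the kind that Blekherman et al. [5] found to be extremal among locally semidefinite matrices.

Section 2 fixes the notation. Sections 3, 4 and 5 deal with regression, principal components and classification. The algorithm and an example are in Section 6, and some final comments in Section 7. The proofs are collected in Section 8.

## 2 Main Definitions and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Throughout, $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ is an infinite summable sequence of positive numbers.

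**Definition 1.** The class $\mathcal P(\lambda)$ consists of the centered measurable processes $X$ on $[0,1]$ whose covariance function is continuous and has the Mercer expansion
$$\nu(s,t)=\sum_j\lambda_j\phi_j(s)\phi_j(t).$$
The orthonormal eigenfunctions $\phi_j$ are otherwise arbitrary, and are regarded as part of the description of $X$.

Let $\Gamma$ be the covariance operator and $\mathcal H$ the reproducing kernel Hilbert space of $\nu$, so that $\|\sum f_j\phi_j\|_{\mathcal H}^2=\sum f_j^2/\lambda_j$. For a finite set $I\subset[0,1]$, the **blinded process** of [14] is
$$Z(I)=E\big(X\mid X(t),\ t\in I\big).$$

Let $R_I$ be the covariance of the residual of the *linear* regression of $X$ on these values. We use the same symbol for the kernel and the operator. The kernel $R_I$ reproduces the space $\mathcal H_I=\{f\in\mathcal H: f=0\text{ on }I\}$, and
$$E\langle\beta,X-Z(I)\rangle^2\le\langle\beta,R_I\beta\rangle=\sup\{\langle\beta,f\rangle^2: f\in\mathcal H_I,\ \|f\|_{\mathcal H}\le1\}.\tag{1}$$
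The first relation is an equality when $X$ is Gaussian.

**Definition 2.** Given an objective function $h$ and a tolerance $\epsilon>0$, let
$$d(X,\epsilon)=\min\{\#I: h(I)\le\epsilon\},\qquad d(\epsilon)=\sup_{X\in\mathcal P(\lambda)}d(X,\epsilon).$$
We give $d$ the same subscript as $h$.

Thus the points are chosen optimally, with full knowledge of the process, and $d(\epsilon)$ is the best guarantee that the eigenvalues can provide. Finally, for $\kappa>0$ we put
$$N(\kappa)=\sum_j\frac{\lambda_j}{\lambda_j+\kappa}.$$

## 3 The functional linear model

### 3.1 Selection for a Given Coefficient

In the model $Y=\langle\beta,X\rangle+\text{error}$, the objective function of [14] is
$$h_\beta(I)=E\langle\beta,X-Z(I)\rangle^2 .$$
We fix the coordinates $(\beta_j)\in\ell^2$ of $\beta=\sum\beta_j\phi_j$, and let the process vary in $\mathcal P(\lambda)$.

**Theorem 1.** *Let $0<\epsilon<\sum_j\lambda_j\beta_j^2$, and let $\kappa>0$ be the solution of*
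$$\sum_j\beta_j^2\,\frac{\kappa\lambda_j}{\kappa+\lambda_j}=\epsilon.\tag{2}$$
*Then*
$$N(\kappa)-1<d_\beta(\epsilon)<N(\kappa)+2 .$$
*The lower bound holds already for Gaussian processes.*

The proof is in Section 8.

**Remark 1.** The left side of (2) is the ridge criterion $\min_g\{E\langle\beta-g,X\rangle^2+\kappa\|g\|^2\}$. So the degrees of freedom of ridge regression count, within two units, the variables that best subset selection needs in order to match that criterion in the worst case. If $\|\beta\|=1$, then $\kappa/\epsilon\to1$ and $d_\beta(\epsilon)\sim N(\epsilon)$ as $\epsilon\to0$.

### 3.2 One Selection for All the Responses

The points must often be fixed before the response is known. We then use
$$h_{\rm all}(I)=\sup_{\|\beta\|\le1}h_\beta(I).$$
This is also the supremum of the objective function of [14] for a functional response, over all kernels $\beta(t,s)$ of $L^2$ norm at most one.

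For Gaussian $X$, (1) gives
$$h_{\rm all}(I)=\|R_I\|=\sup\{\|f\|^2: f\in\mathcal H_I,\ \|f\|_{\mathcal H}\le1\}.$$
Its infimum over $\#I\le d$ is the square of the $d$-th sampling number studied in [12, 17, 18, 19].

For $0<\epsilon<\lambda_1$ define
$$D(\epsilon)=\min\Big\{\sum_j\frac{\lambda_j}{(1-\theta)\lambda_j+\theta\epsilon}\ :\ 0<\theta<\frac{\lambda_1}{\lambda_1-\epsilon}\Big\}.\tag{3}$$
The sum is convex in $\theta$ and tends to infinity at both ends of the interval.

**Theorem 2.** *For each $\eta>0$ there is a constant $C_\eta$, depending on $\eta$ only, such that for every $\lambda$ and every $0<\epsilon<\lambda_1$,*
$$(1-\eta)D(\epsilon)-C_\eta\le d_{\rm all}(\epsilon)<D(\epsilon).$$
*The lower bound holds already for Gaussian processes. In particular, for every $\lambda$,*
$$\lim_{\epsilon\to0}\frac{d_{\rm all}(\epsilon)}{D(\epsilon)}=1.$$
*Moreover, there is a single Gaussian $X\in\mathcal P(\lambda)$ with $\limsup_{\epsilon\to0}d_{\rm all}(X,\epsilon)/D(\epsilon)=1$.*

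**Corollary 1.** *For $X\in\mathcal P(\lambda)$ and integers $0\le m\le d$, some set of at most $d$ points satisfies*
$$h_{\rm all}(I)\le\frac{1}{(\sqrt{d+1}-\sqrt m)^2}\sum_{j>m}\lambda_j .$$
*Hence, for $m\ge1$, $4m$ points achieve $m^{-1}\sum_{j>m}\lambda_j$. The factor $4$ cannot be replaced by a smaller universal constant.*

Both results are proved in Section 8.

**Remark 2.** The choice $\theta=1/2$ gives $D(\epsilon)\le2N(\epsilon)$. Asymptotically, not knowing the coefficient at most doubles the worst-case number of points.

## 4 Principal Components

For the first $l$ principal components, the objective function of [14] is
$$h_l(I)=\sum_{k=1}^lE\langle\phi_k,X-Z(I)\rangle^2 .$$

**Theorem 3.** *For all $\lambda$, $l$ and $\epsilon>0$ we have $d_l(\epsilon)<N(\epsilon/l)+2$. For fixed $\lambda$ and $l$,*
$$\lim_{\epsilon\to0}\frac{d_l(\epsilon)}{N(\epsilon/l)}=1 .$$

If all the components are kept, the objective function becomes $h_{\rm tot}(I)=E\|X-Z(I)\|^2$.

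**Theorem 4.** *Let $\kappa>0$.*

*(a) For every $X\in\mathcal P(\lambda)$ there is a set $I$ with $\#I\le\lceil N(\kappa)\rceil+1$ and $h_{\rm tot}(I)\le\kappa N(\kappa)$.*

*(b) For each $\eta\in(0,1)$ there is $N_\eta$, depending on $\eta$ only, with the following property. If $N(\kappa)\ge N_\eta$, then for some Gaussian $X\in\mathcal P(\lambda)$,*
$$\#I\le(1-\eta)N(\kappa)\quad\Longrightarrow\quad h_{\rm tot}(I)\ge(1-\eta)\kappa N(\kappa).$$

The proofs are in Section 8. Part (a) is the known volume sampling bound. Part (b) answers the functional version of Problem 4.7 in [1] for every spectrum, provided that a vanishing fraction of the points may be given up. For polynomially decaying eigenvalues this proviso can be dropped, see Section 6.2.

## 5 Supervised and Unsupervised Classification

In this section the curves are Gaussian. Fix nonzero coordinates $(\beta_j)\in\ell^2$ as in Section 3.1, and let $\sigma^2=\sum\lambda_j\beta_j^2$.

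In the unsupervised case, suppose that the curves are split by $g(x)=\mathbf 1\{\langle\beta,x\rangle>0\}$. The objective function of [14] is the matching error $P\big(g(X)\ne g(Z(I))\big)$.

In the supervised case, take two equally likely classes, distributed as $X+\Gamma\beta$ and $X-\Gamma\beta$. Then $g$ is the Bayes rule, and its error is $\Phi(-\sigma)$, where $\Phi$ is the standard normal distribution function.

**Corollary 2.** *For each of the following goals, the worst-case number of points over the Gaussian members of $\mathcal P(\lambda)$ lies strictly between $N(\kappa)-1$ and $N(\kappa)+2$, where $\kappa$ solves (2).*

*(a) A matching error of at most $\delta\in(0,1/2)$. Here $\epsilon=\sigma^2\sin^2(\pi\delta)$.*

*(b) A Bayes error, based on the selected values, of at most $\Phi(-\delta)$ with $\delta\in(0,\sigma)$. Here $\epsilon=\sigma^2-\delta^2$.*

The proof is in Section 8.

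## 6 Numerical Aspects

### 6.1 The algorithm

The bound of Theorem 2 needs no exhaustive search. Given $I$, let $r_1\ge r_2\ge\dots>0$ and $\psi_j$ be the eigenvalues and eigenfunctions of $R_I$. Call $\theta>0$ *admissible* if $(1-\theta)r_1+\theta\epsilon>0$. For such $\theta$ put
$$b_j=\frac{r_j}{(1-\theta)r_j+\theta\epsilon},\qquad B(s,t)=\sum_jb_j\psi_j(s)\psi_j(t),\qquad Q_\theta(I)=\sum_jb_j .$$
When $r_1>\epsilon$, let $Q(I)$ be the minimum of $Q_\theta(I)$ over the admissible $\theta$. Thus $Q(\emptyset)=D(\epsilon)$.

The following two steps are repeated while $r_1>\epsilon$.

**Tuning Step.** Find the admissible $\theta$ that minimizes $Q_\theta(I)$, and form $B$.

**Forward Step.** Add to $I$ any point $t$ such that $\int_0^1B(s,t)^2\,ds\ge B(t,t)>0$.

**Proposition 1.** *Start from a finite set $I_0$ with $\|R_{I_0}\|>\epsilon$. The Forward Step is always possible, and the algorithm reaches $\|R_I\|\le\epsilon$ after adding fewer than $Q(I_0)$ points.*

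The proof is in Section 8. The ratio $\int B(s,t)^2ds/B(t,t)$ is the gain used by a plain forward search for $h_{\rm tot}$, computed for the covariance $B$ instead of $R_I$.

### 6.2 An Example

Let $\lambda_j\sim cj^{-\alpha}$ with $\alpha>1$, and put $c_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$. Let $n(\epsilon)=\#\{j:\lambda_j>\epsilon\}$. This is the number of principal components that bring $h_{\rm all}$ down to $\epsilon$ for a Gaussian process.

Comparison with an integral gives $N(\kappa)\sim c_\alpha(c/\kappa)^{1/\alpha}$. For $\theta<1$ the sum in (3) equals $(1-\theta)^{-1}N\big(\theta\epsilon/(1-\theta)\big)$, and by convexity its minimizer tends to $1/\alpha$. Therefore, for $\|\beta\|=1$ and $\epsilon\to0$,
$$d_\beta(\epsilon)\sim c_\alpha\,n(\epsilon),\qquad d_{\rm all}(\epsilon)\sim\frac{\pi\,(\alpha-1)^{1/\alpha-1}}{\sin(\pi/\alpha)}\;n(\epsilon).$$
Applying Theorem 4 with $N(\kappa)=d-1$ and with $N(\kappa)=d/(1-\eta)$, we also get
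$$\sup_{X\in\mathcal P(\lambda)}\ \inf_{\#I\le d}h_{\rm tot}(I)\sim(\alpha-1)\,c_\alpha^\alpha\sum_{j>d}\lambda_j\qquad(d\to\infty).$$
For $\alpha=2$ the three constants are $\pi/2$, $\pi$ and $\pi^2/4$.

For the eigenvalues of Brownian motion, $N(\kappa)=\tanh(\kappa^{-1/2})/(2\sqrt\kappa)$. Take $\epsilon=10^{-4}$, so that $n(\epsilon)=32$. Among the processes with these eigenvalues, the worst case for the first principal component is between 49 and 51 points. Fewer than 100 points always serve all the coefficients of norm at most one.

## 7 Concluding Remarks

The eigenvalues determine the worst-case number of points through explicit formulas, with no condition of smoothness, sparsity or regular decay. A particular process may need fewer points.

Our results concern the population objective functions and exact evaluations. We have not studied the effect of estimating the covariance or the conditional expectation. The constant $C_\eta$ comes from a compactness argument, so the order of $D(\epsilon)-d_{\rm all}(\epsilon)$ remains open. We also do not know how sharp volume sampling is for an arbitrary spectrum when no point at all may be given up.

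## 8 Proofs

### 8.1 Upper bounds

**Proof of Proposition 1.** Suppose that $r_1>\epsilon$. The space $\mathcal H_I$ has finite codimension in $\mathcal H$, so there are infinitely many $r_j$. Hence the convex function $\theta\mapsto Q_\theta(I)$ tends to infinity at both ends of the admissible interval. Since $\partial_\theta b_j=b_j(b_j-1)/\theta$, its minimizer is characterized by
$$\sum_jb_j^2=\sum_jb_j.\tag{4}$$
This says that $\iint B(s,t)^2\,ds\,dt=\int B(t,t)\,dt>0$. Also, $B(\cdot,t)=0$ whenever $B(t,t)=0$. So the point $t$ required by the Forward Step exists.

On $\mathcal H_I$ consider the quadratic form
$$\theta\epsilon\|f\|_{\mathcal H}^2+(1-\theta)\|f\|^2=\sum_j\langle f,\psi_j\rangle^2/b_j .$$
By admissibility it is the square of an equivalent Hilbert norm, and its reproducing kernel is $B$. The left side does not involve $I$, and $\theta$ remains admissible for $I\cup\{t\}$. The corresponding kernel for $I\cup\{t\}$ is therefore that of the subspace $\{f(t)=0\}$, namely $B-B(\cdot,t)B(t,\cdot)/B(t,t)$. Integrating its diagonal,
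$$Q_\theta(I\cup\{t\})=Q_\theta(I)-\frac{\int B(s,t)^2ds}{B(t,t)}\le Q(I)-1 .$$
While $r_1>\epsilon$ we have $Q(I)\ge b_1>1$. If a $k$-th step is performed, it follows that $1<Q(I_0)-(k-1)$, that is, $k<Q(I_0)$. ∎

The identity behind the next lemma is that of [4].

**Lemma 1.** *Let $X\in\mathcal P(\lambda)$, $\kappa>0$ and $d=\lceil N(\kappa)\rceil+1$. Draw $I=(t_1,\dots,t_d)$ with density proportional to $\det\nu_I$, where $\nu_I=(\nu(t_i,t_k))_{i,k}$. Then, for every $\beta\in L^2[0,1]$, with $\beta_j=\langle\beta,\phi_j\rangle$,*
$$E\langle\beta,R_I\beta\rangle\le\sum_j\beta_j^2\frac{\kappa\lambda_j}{\kappa+\lambda_j}.$$

**Proof.** Let $e_d$ be the $d$-th elementary symmetric function, and let $\lambda^{-j}$ be the sequence without its $j$-th term. Put $g=\Gamma\beta$. Then
$$\det(\nu+g\otimes g)_I=\det\nu_I\cdot\big(1+\langle\beta,(\Gamma-R_I)\beta\rangle\big).$$
Both sides vanish if $\nu_I$ is singular, because $(g(t_i))_i$ lies in the range of $\nu_I$.

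By Fredholm's expansion, $\frac1{d!}\int\det\nu_I\,dI$ is the coefficient $e_d(\lambda)$ of $z^d$ in $\det(1+z\Gamma)$. Apply the same expansion to
$$\det\big(1+z(\Gamma+g\otimes g)\big)=\det(1+z\Gamma)\Big(1+\sum_j\frac{z\lambda_j^2\beta_j^2}{1+z\lambda_j}\Big).$$
We obtain $E\langle\beta,(\Gamma-R_I)\beta\rangle=\sum_j\lambda_j^2\beta_j^2\,e_{d-1}(\lambda^{-j})/e_d(\lambda)$. Since $e_d(\lambda)=e_d(\lambda^{-j})+\lambda_je_{d-1}(\lambda^{-j})$,
$$E\langle\beta,R_I\beta\rangle=\sum_j\beta_j^2\frac{\rho_j\lambda_j}{\rho_j+\lambda_j},\qquad\rho_j=\frac{e_d(\lambda^{-j})}{e_{d-1}(\lambda^{-j})}.$$

It remains to show that $\rho_j\le\kappa$. Let $\mu$ be a finite subsequence of $\lambda$ with at least $d$ terms. As $N(\kappa)\le d-1$, there is $\kappa'\in(0,\kappa]$ with $\sum\mu_i/(\mu_i+\kappa')=d-1$. Darroch's theorem [9] states that if a finite sum of independent Bernoulli variables has an integer mean, then that integer is a mode. For the success probabilities $\mu_i/(\mu_i+\kappa')$ it gives $e_d(\mu)\le\kappa'e_{d-1}(\mu)\le\kappa e_{d-1}(\mu)$. Now let $\mu$ increase to $\lambda^{-j}$. ∎

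In view of (1), Proposition 1 gives the upper bound of Theorem 2. Lemma 1 gives the upper bound of Theorem 1. Summed over $\beta=\phi_k$, it gives Theorem 4(a) and, with $\kappa=\epsilon/l$, the upper bound of Theorem 3.

### 8.2 From matrices to processes

For a finite symmetric matrix, consider the least number of indices whose deletion, from rows and columns, leaves a positive semidefinite (possibly empty) matrix. Let $\Delta(A)$ be the maximum of this number over all orthogonal conjugates $OAO^\top$. It depends only on the eigenvalues of $A$, and it has the following properties.

- **(P1)** Lowering eigenvalues does not decrease $\Delta$. Indeed, we may keep the eigenvectors.
- **(P2)** $\Delta(A\oplus A')\ge\Delta(A)+\Delta(A')$.
- **(P3)** If $\operatorname{tr}A<0$, then $\Delta(A)$ is the order of $A$. Indeed, some conjugate of $A$ has a constant diagonal.

**Lemma 2.** *Let $O$ be an orthogonal operator on $\ell^2$, and let $(Y_i)$ be a centered Gaussian sequence with covariance $O\operatorname{diag}(\lambda)O^\top$. There are orthonormal functions $\chi_i$, at most one of which is nonzero at each point, such that $X=\sum_iY_i\chi_i$ belongs to $\mathcal P(\lambda)$, with $\phi_j=\sum_iO_{ij}\chi_i$.*

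*Consequently, if $A$ is a symmetric matrix indexed by a finite set $J\subset\mathbb N$, there is a Gaussian $X\in\mathcal P(\lambda)$ with this property: whenever $\#I<\Delta(A)$, some $f=\sum_{j\in J}f_j\phi_j\in\mathcal H_I$ satisfies $\sum_{j,k}A_{jk}f_jf_k<0$.*

**Proof.** The variances of the $Y_i$ are summable. So we can split $[0,1)$ into consecutive intervals of lengths $L_i$ with $\operatorname{Var}(Y_i)/L_i\to0$. Let $\chi_i$ be the arch of a sine, of height $\sqrt{2/L_i}$, on the $i$-th interval. Then $X$ is continuous in mean square, also at $t=1$, and it has the stated eigenvalues and eigenfunctions.

For the second claim, let $O$ act on the coordinates in $J$ as a matrix attaining $\Delta(A)$. At most $\#I$ of the functions $\chi_i$ are nonzero somewhere on $I$. There is a vector $v$, supported on the other indices of $J$, with $v^\top OAO^\top v<0$. Take $f=\sum v_i\chi_i$. ∎

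**Lemma 3.** *If $A$ has eigenvalues $-\gamma<0\le a_1\le\dots\le a_n$, then*
$$\Delta(A)\ge\sum_{j=1}^n\frac{\gamma}{\gamma+a_j}.$$

**Proof.** We may assume $n\ge1$. For $\zeta>0$ let $w_j=a_j+\zeta$ for $j\le n$, and $w_{n+1}=w_n$. Put
$$W=\operatorname{diag}(w_j),\qquad\varrho=\sum_{j=1}^{n+1}\frac{w_j}{\gamma+w_j},\qquad A'=W^{1/2}\big(\mathrm{Id}-\varrho^{-1}\mathbf 1\mathbf 1^\top\big)W^{1/2}.$$
By the choice of $\varrho$, $\det(A'+\gamma\,\mathrm{Id})=0$. By interlacing, the other eigenvalues of $A'$ are at least $w_1,\dots,w_n$, respectively. So $\Delta(A)\ge\Delta(A')$ by (P1).

A principal submatrix of $A'$ is congruent to $\mathrm{Id}-\varrho^{-1}\mathbf 1\mathbf 1^\top$ of the same order. It is positive semidefinite only if that order is at most $\varrho$. Hence $\Delta(A')\ge n+1-\varrho=\sum_{j\le n+1}\gamma/(\gamma+w_j)$. Let $\zeta\to0$. ∎

**Proof of Theorem 1.** Only the lower bound remains. For large $n$, equation (2) restricted to $j\le n$ has a solution $\kappa_n$, and $\kappa_n\to\kappa$. Let
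$$A=\big(\lambda_j^{-1}\mathbf 1_{\{j=k\}}-\beta_j\beta_k/\epsilon\big)_{j,k\le n}.$$
The restricted equation says that $-1/\kappa_n$ is an eigenvalue of $A$. By interlacing, the other eigenvalues satisfy $0<a_j\le1/\lambda_{j+1}$ for $j<n$. Lemma 3 gives
$$\Delta(A)\ge\sum_{j=2}^n\frac{\lambda_j}{\lambda_j+\kappa_n},$$
which exceeds $N(\kappa)-1$ for large $n$.

Take the process of Lemma 2. If $\#I<\Delta(A)$, some $f\in\mathcal H_I$ has $\langle\beta,f\rangle^2>\epsilon\|f\|_{\mathcal H}^2$. Then $h_\beta(I)>\epsilon$ by (1). ∎

### 8.3 Frames with no good selection

For $0<p<q<1$ let
$$t(p,q)=\Big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\Big)^2,$$
which is strictly increasing in $q$. Let $O$ be Haar distributed on $SO(M)$, let $k=\lfloor pM\rfloor$, and let $u_i\in\mathbb R^k$ consist of the first $k$ entries of the $i$-th row of $O$. We use two classical facts.

- **(F1)** As $M\to\infty$, the mean empirical eigenvalue distribution of $\sum_{i\le qM}u_iu_i^\top$ converges weakly to a law whose support has left endpoint $t(p,q)$. See Wachter [23] and Collins [8].
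- **(F2)** If $F$ is $L$-Lipschitz on $SO(M)$ for the Hilbert–Schmidt norm and $M\ge3$, then $P(F\le EF-r)\le\exp(-c_0Mr^2/L^2)$ for $r>0$, where $c_0>0$ is universal. See [20, Theorem 5.17].

The other matrix inequalities used below can be found in [7].

**Lemma 4.** *Let $0<p<q<1$ and $t>t(p,q)$. For all large $M$ there are $u_1,\dots,u_M\in\mathbb R^k$, $k=\lfloor pM\rfloor$, with $\sum_iu_iu_i^\top=\mathrm{Id}$ and the following property. For all nonnegative integers $n_i$ with $\sum n_i\le qM$, some unit vector $z$ satisfies*
$$\sum_in_i\,(u_i^\top z)^2<t .$$

**Proof.** Take the random vectors above. Let $\varphi(x)=(t-x)_+$, and for $\mathbf n=(n_i)$ put
$$F_{\mathbf n}=\operatorname{tr}\varphi\Big(\sum_in_iu_iu_i^\top\Big).$$
It suffices to find a realization in which all the $F_{\mathbf n}$ are positive. By (F1) there is $c>0$ such that $E\operatorname{tr}\varphi(\sum_{i\le qM}u_iu_i^\top)\ge3cM$ for large $M$.

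We first show that repetitions do not lower this bound. Given $\mathbf n$, choose disjoint sets $J_i\subset\{1,\dots,\lfloor qM\rfloor\}$ of sizes $n_i$. For each $i$ with $n_i>0$, draw $j(i)$ uniformly from $J_i$, independently of $O$. The $u_i$ are exchangeable, so $\sum n_iu_{j(i)}u_{j(i)}^\top$ has the same law as $\sum n_iu_iu_i^\top$. Its conditional mean given $O$ is
$$\sum_{j\in\bigcup J_i}u_ju_j^\top\preceq\sum_{j\le qM}u_ju_j^\top .$$
The map $A\mapsto\operatorname{tr}\varphi(A)$ is convex and nonincreasing. Jensen's inequality gives $EF_{\mathbf n}\ge3cM$.

Let $L=\lceil t/c\rceil$, and suppose that $\max n_i\le L$. Then $F_{\mathbf n}=\sum_j\varphi(s_j^2)$, where the $s_j$ are the $k$ singular values of the matrix with rows $\sqrt{n_i}\,u_i^\top$. The function $s\mapsto\varphi(s^2)$ is $2\sqrt t$-Lipschitz. By the Hoffman–Wielandt inequality for singular values, $F_{\mathbf n}$ is $2\sqrt{tLM}$-Lipschitz in $O$. So (F2) gives
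$$P(F_{\mathbf n}\le2cM)\le\exp\big(-c_0c^2M^2/(4tL)\big).$$
There are at most $(L+1)^M$ such vectors $\mathbf n$. For large $M$, some realization has $F_{\mathbf n}>2cM$ for all of them.

For a general $\mathbf n$, replace the entries larger than $L$ by zero. This changes the matrix by a term of rank at most $M/L$. By interlacing, it changes $F_{\mathbf n}$ by at most $tM/L\le cM$. Hence $F_{\mathbf n}>cM$ in the same realization. ∎

### 8.4 Decomposition of the spectrum

By a *family* $\mathcal B$ we mean a finite or countable list of positive numbers with a finite sum. Its *mass* and its *excess* are
$$m(\mathcal B)=\sum_{b\in\mathcal B}b,\qquad\operatorname{ex}(\mathcal B)=\sum_{b\in\mathcal B}b(b-1).$$
For a finite family we put $\Delta(\mathcal B)=\Delta(K^{-1}-\mathrm{Id})$, where $K$ is any symmetric matrix with eigenvalues $\mathcal B$. For an infinite family we take the supremum over its finite subfamilies. By (P1) and (P2), $\Delta$ is superadditive, and it does not decrease when terms are raised or added.

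Condition (4) says that the excess is zero. Our aim is to show that $\Delta$ is then nearly as large as the mass.

Fix $0<\eta<1/100$. Call a term *high* if it lies in $[1+\eta^2,1/\eta]$, and *low* if it is at most $1-\eta^2$.

**Lemma 5.** *There is a constant $C$, depending on $\eta$ only, with the following property. If the high terms and the low terms of a family each have mass at least $C$, then it has a finite subfamily $\mathcal B$ that contains a high term and satisfies*
$$\Delta(\mathcal B)>(1-\eta)\,m(\mathcal B),\qquad|\operatorname{ex}(\mathcal B)|<\eta^2m(\mathcal B).\tag{5}$$

**Proof.** Otherwise there is a sequence of counterexamples in which both masses tend to infinity. By compactness, along a subsequence there are points $x>1$ and $0\le y<1$ such that the mass of the high terms in every neighborhood of $x$, and of the low terms in every neighborhood of $y$, tends to infinity. We show that these families eventually contain the required subfamily.

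*Case $y>0$.* Put
$$p=\frac{y(1-y)}{(x-y)(x+y-1)},\qquad q=\frac{xy}{x+y-1}.$$
Then
$$1-p=\frac{x(x-1)}{(x-y)(x+y-1)},\qquad1-q=\frac{(x-1)(1-y)}{x+y-1}.$$
Substitution shows that $0<p<q<1$ and
$$px+(1-p)y=q,\qquad px(x-1)=(1-p)y(1-y),\qquad t(p,q)=\frac{y(x-1)}{x-y}=:t .$$
Note that $t<1$ and $t/y+(1-t)/x=1$.

Choose $q'\in(p,q)$ with $q'>(1-\eta)q$, and apply Lemma 4 to $p$, $q'$ and $t$. Let $U$ have rows $u_i^\top$, and let
$$K=y\,\mathrm{Id}+(x-y)UU^\top.$$
Its eigenvalues form the family $\mathcal B_0$ of $k$ copies of $x$ and $M-k$ copies of $y$.

Given a set $E$ of at most $q'M$ indices, there is a unit vector $z$ with $s:=\sum_{i\in E}(u_i^\top z)^2<t$. Let $v$ be $Uz$ with its entries in $E$ replaced by zero. Then $|v|^2=1-s$ and $|U^\top v|\ge z^\top U^\top v=1-s$. Therefore
$$v^\top K^{-1}v=\frac{|v|^2}{y}-\Big(\frac1y-\frac1x\Big)|U^\top v|^2\le(1-s)\Big(\frac sy+\frac{1-s}x\Big)<|v|^2 .$$
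Thus $\Delta(\mathcal B_0)>q'M$. Since $m(\mathcal B_0)/M\to q$ and $\operatorname{ex}(\mathcal B_0)/M\to0$, the family $\mathcal B_0$ satisfies (5) for a large fixed $M$.

This conclusion rests on finitely many strict inequalities, so it survives a small perturbation of the $M$ eigenvalues. Our families eventually contain such a perturbation of $\mathcal B_0$.

*Case $y=0$.* Choose $\xi\in(1,x)$ with $\xi^2>(1-\eta)x^2$, and let $q=p\xi^2$. As $p\to0$ we have $t(p,q)/p\to(\xi-1)^2$. So we can fix $p$ and $t$ with $q<1$ and $t(p,q)<t<p(x-1)^2$. With $w=px(x-1)$, the last inequality reads
$$\frac1x+\frac tw<1.\tag{6}$$

Take $M$ large, the vectors $u_i$ of Lemma 4, and a small $\zeta>0$. Our families eventually contain a subfamily $\mathcal B$ made of:

- $k$ high terms within $\zeta$ of $x$;
- $M$ disjoint finite groups of terms $b_j\le\zeta$, where the $i$-th group has mass $w_i\in[w,w+\zeta]$.

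Let $V$ have one row $\sqrt{b_j/w_i}\,u_i^\top$ for each term $b_j$ of each group $i$. Then $V^\top V=\mathrm{Id}$. Put
$$K=\operatorname{diag}(b_j)+(x-2\zeta)VV^\top .$$
By Weyl's inequalities, the $k$ largest eigenvalues of $K$ are at most $x-\zeta$, and the $(k+r)$-th is at most the $r$-th largest $b_j$. Hence $\Delta(\mathcal B)\ge\Delta(K^{-1}-\mathrm{Id})$.

Let $E$ be a set of at most $qM$ indices, $n_i$ of them in group $i$, and take $z$ from Lemma 4. Write $Vz=v+v'$, with $v$ vanishing on $E$ and $v'$ supported on $E$. Then
$$\sum_j\frac{v_j'^2}{b_j}=\sum_i\frac{n_i(u_i^\top z)^2}{w_i}\le\frac tw,\qquad|v|^2=1-|v'|^2\ge1-\frac{\zeta t}w .$$
The number $v^\top K^{-1}v$ is the minimum of $|a|^2/(x-2\zeta)+\sum c_j^2/b_j$ over all decompositions $v=Va+c$. The decomposition $v=Vz-v'$ gives
$$v^\top K^{-1}v\le\frac1{x-2\zeta}+\frac tw .$$
By (6), this is less than $|v|^2$ when $\zeta$ is small. So $\Delta(\mathcal B)>qM=p\xi^2M$.

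As $M\to\infty$ and $\zeta\to0$, we have $m(\mathcal B)/M\to px+w=px^2$ and $\operatorname{ex}(\mathcal B)/M\to px(x-1)-w=0$. Thus (5) holds for a large fixed $M$ and a small fixed $\zeta$. ∎

**Proposition 2.** *For each $\eta>0$ there is $C_\eta$ such that every family $\mathcal B$ with zero excess, mass $D$ and largest term $b_1>1$ satisfies $\Delta(\mathcal B)\ge(1-\eta)D-C_\eta$.*

**Proof.** It suffices to prove the bound with $5\sqrt\eta$ in place of $\eta$, for $\eta<1/100$. We write $O(1)$ for quantities bounded in terms of $\eta$ alone.

*Case 1: $b_1\le1+\eta$.* Let $s=\sqrt\eta$ and $T=\sum_{b>1}(1-1/b)>0$. Since the excess is zero,
$$\sum_{b\le1}b(1-b)=\sum_{b>1}b(b-1)\le\min\{\eta D,\ (1+\eta)^2T\}.$$
The first bound shows that the terms below $1-s$ have mass at most $sD$. We discard them, and at least $(1-s)D/(1+\eta)$ terms remain. The second bound gives
$$\sum_{1-s\le b\le1}\Big(\frac1b-1\Big)\le\frac{(1+\eta)^2}{(1-s)^2}\,T .$$
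Among the terms in $[1-s,1]$, discard the smallest ones, in a fraction $3s$ rounded up. Since $(1-3s)(1+\eta)^2<(1-s)^2$, the last sum drops below $T$. The surviving terms, including those above 1, now satisfy $\sum(1/b-1)<0$. By (P3),
$$\Delta(\mathcal B)\ge\frac{(1-3s)(1-s)}{1+\eta}D-1\ge(1-5s)D-1 .$$

*Case 2: $b_1>1+\eta$.* Set $b_1$ aside. Remove subfamilies satisfying (5), one after another, as long as Lemma 5 applies. The process stops, because there are finitely many high terms. Let $\mathcal L$ be what is left, together with $b_1$, and put
$$S_+=\sum_{b\in\mathcal L}b(b-1)_+,\qquad S_-=\sum_{b\in\mathcal L}b(1-b)_+ .$$
By (5), $|S_+-S_-|\le\eta^2D$.

By (P3), each term of $\mathcal L$ above 1, other than $b_1$, contributes one unit to $\Delta(\mathcal L)$. To $b_1$ and the terms $b\le1$ we apply Lemma 3, with $\gamma=1-1/b_1$ and $a=1/b-1$. Here
$$b-\frac\gamma{\gamma+a}=\frac{a(1-\gamma)}{(1+a)(\gamma+a)}\le\frac{1-\gamma}{\gamma}\,\frac{a}{(1+a)^2}=\frac{b(1-b)}{b_1-1}.$$
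Consequently,
$$m(\mathcal L)-\Delta(\mathcal L)\le1+\sum_{b\in\mathcal L}(b-1)_++\frac{S_-}{b_1-1}.\tag{7}$$

Suppose first that the low terms of $\mathcal L$ have mass $O(1)$. Then $S_-\le\eta^2D+O(1)$, and $\sum_{\mathcal L}(b-1)_+\le S_+\le2\eta^2D+O(1)$. As $b_1-1>\eta$, the right side of (7) is at most $2\eta D+O(1)$.

Otherwise the high terms of $\mathcal L$ have mass $O(1)$. The terms above $1/\eta$ have mass at most $\eta\sum_{\mathcal B}b^2=\eta D$. Hence
$$\sum_{b\in\mathcal L}(b-1)_+\le\eta^2D+\eta D+O(1).$$
If $b_1>1/\eta$, then $S_-/(b_1-1)\le2\eta D$, because $S_-\le D$. If $b_1\le1/\eta$, then $S_+\le\eta^2D+O(1)$, so $S_-\le2\eta^2D+O(1)$ and $S_-/(b_1-1)\le2\eta D+O(1)$.

In every case the right side of (7) is at most $4\eta D+O(1)$. Adding the removed subfamilies and using superadditivity, we get $\Delta(\mathcal B)\ge(1-5\eta)D-O(1)$. ∎

### 8.5 The remaining statements

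**Proof of Theorem 2.** The upper bound has been proved. Let $\theta$ be the minimizer in (3), and let $b_j$ be the terms of the sum. Then $b_1>1$. By (4), the family $(b_j)$ has zero excess and mass $D(\epsilon)$. Proposition 2 gives a finite set $J$ such that
$$A=\operatorname{diag}(1/b_j-1)_{j\in J}=\theta\operatorname{diag}(\epsilon/\lambda_j-1)_{j\in J}$$
has $\Delta(A)\ge(1-\eta)D(\epsilon)-C_\eta$.

Take the process of Lemma 2. If $\#I<\Delta(A)$, some $f\in\mathcal H_I$ has $\|f\|^2>\epsilon\|f\|^2_{\mathcal H}$, so $h_{\rm all}(I)>\epsilon$. This proves the lower bound. The limit follows because $D(\epsilon)\ge\#\{j:\lambda_j\ge\epsilon\}\to\infty$.

For the last claim, fix $n$. Let $D_n(\epsilon)$ be the quantity (3) for the sequence $(\lambda_j)_{j>n}$, with minimizer $\theta_n$. As $\epsilon\to0$ we have $\theta_n\le1+o(1)$. Using $\theta=(1-\eta)\theta_n$ in (3), we get for small $\epsilon$
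$$D(\epsilon)\le\frac{2n}\eta+\frac{D_n(\epsilon)}{1-\eta}.$$
Hence $\liminf_{\epsilon\to0}D_n(\epsilon)/D(\epsilon)\ge1$.

We can therefore choose recursively $\epsilon_k\downarrow0$ and disjoint finite sets $J_k$ whose matrices, built as above at tolerance $\epsilon_k$, satisfy $\Delta(A_k)\ge(1-1/k)D(\epsilon_k)$. In Lemma 2, let $O$ be block diagonal, with a block attaining $\Delta(A_k)$ on each $J_k$. The resulting process has $d_{\rm all}(X,\epsilon_k)\ge(1-1/k)D(\epsilon_k)$ for all $k$. ∎

**Proof of Corollary 1.** Let $T=\sum_{j>m}\lambda_j$, and let $\epsilon$ be the stated bound. If $\epsilon\ge\lambda_1$, take $I=\emptyset$. Otherwise
$$d_{\rm all}(\epsilon)<D(\epsilon)\le\inf_{0<\theta<1}\Big(\frac m{1-\theta}+\frac T{\theta\epsilon}\Big)=\Big(\sqrt m+\sqrt{T/\epsilon}\Big)^2=d+1 .$$

For optimality, let $\lambda_1=\dots=\lambda_m=L$, and let the other eigenvalues be at most $1/L$ and have sum $m$. Take $\epsilon=1$ and let $L\to\infty$. The sum in (3) converges on $(0,1)$ to $m/(1-\theta)+m/\theta$, so $D(1)\to4m$ by convexity. Now apply Theorem 2 with $\eta$ small and $m$ large. ∎

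**Proof of Theorem 3.** Only the asymptotic lower bound remains. Let $\kappa=\epsilon/l$. Fix $\eta<1/3$ with $1/\eta$ an integer, and put $S=\eta^{-2}$ and $\Lambda=\lambda_{lS}$. Take $\epsilon$ so small that $\eta\Lambda/2\ge\kappa/\eta+2\kappa$. Define
$$\mu_i=\min\{\lambda_{l(S+i)},\ \kappa/\eta\},\quad i\le n,\qquad\widetilde N=\sum_{i\le n}\frac{\mu_i}{\mu_i+\kappa}.$$
For large $n$,
$$l\widetilde N\ge\frac{N(\kappa)-l(S+1)}{1+\eta}-1.\tag{8}$$
Sort the $\mu_i$ into $S$ bins of width $\eta\kappa$. For a nonempty bin $s$, with all sums taken over that bin, put
$$\tau_s=\sum\mu_i,\qquad N_s(x)=\sum\frac{\mu_i}{\mu_i+x},\qquad\omega_s=-N_s'(\kappa).$$

*One bin.* Let $u$ be the unit vector with entries $\sqrt{\mu_i/\tau_s}$, and let $P=\mathrm{Id}-uu^\top$. Let $Y$ be Gaussian with covariance $\Lambda uu^\top+P\operatorname{diag}(\mu_i)P$. Let $V$ be the conditional variance of $u^\top Y$ given a set $E$ of $d_s$ coordinates. We claim that
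$$d_s\ge N_s(\kappa)-\omega_s\big((1+\eta)V+2\eta\kappa-\kappa\big).\tag{9}$$

If $V>\eta\Lambda/2$, the right side is nonpositive, because $N_s(\kappa)\le(\kappa/\eta+\kappa)\omega_s$. So assume that $V\le\eta\Lambda/2$, which forces $d_s\ge1$. Minimizing over linear predictors gives $V=\Lambda v/(\Lambda+v)$, where
$$v=\tau_s\min\Big\{\sum_i(c_i-u_i^2)^2:\ \sum_ic_i=1,\ c_i=0\text{ for }i\notin E\Big\}.$$
In particular, $v\le(1+\eta)V$. On $E$, the minimizer equals $u_i^2$ plus a nonnegative constant. Expanding the square,
$$v\ge\frac{\tau_s}{d_s}-2\max\mu_i+\min\mu_i\ge\frac{\tau_s}{d_s}-\min\mu_i-2\eta\kappa .$$
Hence $d_s\ge N_s(v+2\eta\kappa)$. Since $N_s$ is convex and decreasing, (9) follows.

*All the bins.* Let $K'$ be the direct sum of $l$ copies of each of these covariance matrices, with distinguished vectors $u_{k,s}$, $k\le l$. Put
$$\omega=\sum_s\omega_s\le\widetilde N/\kappa,\qquad g_k=\sum_s\sqrt{\omega_s/\omega}\;u_{k,s}.$$
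On the span of the $u_{k,s}$, which has dimension at most $lS$, the matrix $K'$ is $\Lambda$ times the identity. By interlacing, its remaining eigenvalues are bounded by distinct terms $\lambda_j$ with $j>lS$. By raising eigenvalues we obtain $K\succeq K'$ whose spectrum is a subfamily of $\lambda$, with $Kg_k=\lambda_kg_k$ for $k\le l$.

Complete $K$ by the diagonal matrix of the unused eigenvalues. Lemma 2 turns it into a Gaussian process in $\mathcal P(\lambda)$ in which $\phi_k$ corresponds to $g_k$, and a set $I$ reveals at most $\#I$ coordinates. Conditional variances increase with the covariance, and the blocks of $K'$ are independent. So, with $V_{k,s}$ denoting $V$ for the block $(k,s)$,
$$h_l(I)\ge\sum_{k,s}\frac{\omega_s}\omega V_{k,s}.$$
If $h_l(I)\le l\kappa$, summing (9) over the blocks gives
$$\#I\ge l\widetilde N-3\eta\,l\omega\kappa\ge(1-3\eta)\,l\widetilde N .$$
Since $N(\kappa)\to\infty$ and $\eta$ is arbitrarily small, (8) completes the proof. ∎

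**Proof of Theorem 4.** Only (b) remains. Let $\ell_j=\lambda_j/(\lambda_j+\kappa)$, and choose
$$\epsilon=\frac{\kappa\sum\ell_j^2}{\sum\ell_j(1-\ell_j)},\qquad\theta=\frac{\kappa}{\kappa+\epsilon}.$$
As $\kappa\ell_j^2=\lambda_j\ell_j(1-\ell_j)$, the number $\epsilon$ is a weighted mean of the eigenvalues, so $\epsilon<\lambda_1$. For this $\theta$ the terms of (3) are $b_j=(1+\kappa/\epsilon)\ell_j$, and they satisfy (4). Hence
$$D(\epsilon)=N(\kappa)+\kappa N(\kappa)/\epsilon .$$

If $N(\kappa)\ge2C_{\eta/2}/\eta$, Theorem 2 provides a Gaussian process with $d_{\rm all}(X,\epsilon)\ge(1-\eta)D(\epsilon)$. Take any finite $I$. The value $\theta=1$ is always admissible, and $Q_1(I)=h_{\rm tot}(I)/\epsilon$. By Proposition 1, at most $h_{\rm tot}(I)/\epsilon$ further points bring $h_{\rm all}$ down to $\epsilon$. Therefore
$$\#I+\frac{h_{\rm tot}(I)}\epsilon\ge(1-\eta)\Big(N(\kappa)+\frac{\kappa N(\kappa)}\epsilon\Big),$$
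which implies (b). ∎

**Proof of Corollary 2.** The variable $\langle\beta,X\rangle$ is the sum of the independent centered normal variables $\langle\beta,Z(I)\rangle$ and $\langle\beta,X-Z(I)\rangle$. Their variances are $\sigma^2-h_\beta(I)$ and $h_\beta(I)$. So the matching error equals $\pi^{-1}\arcsin\big(\sqrt{h_\beta(I)}/\sigma\big)$.

In the supervised case, the squared Mahalanobis norm of the restriction of $\Gamma\beta$ to $I$ is $\sigma^2-h_\beta(I)$. So the Bayes error based on $I$ equals $\Phi\big(-\sqrt{\sigma^2-h_\beta(I)}\big)$.

Each goal is thus equivalent to $h_\beta(I)\le\epsilon$, and Theorem 1 applies. ∎
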